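# EXACT MINIMAXITY CONDITIONS FOR PREDICTIVE DENSITIES UNDER MIXTURES OF g-PRIORS WITH ARBITRARY REGRESSION DESIGNS

Claude

*Autonomous unpublished manuscript*

Let $X\sim N_m(A\beta,I)$ be observed, where $A$ has full column rank $p$, and let the density of an independent $Y\sim N_n(B\beta,I)$, $B\ne0$, be estimated under Kullback–Leibler loss. George and Xu (2008) showed that a Bayes predictive density is minimax if a continuum of marginal densities satisfy a differential inequality. For a class of normal scale mixture priors, we prove that their condition is also necessary and is equivalent to $a\le2(\kappa-2)$. Here $a$ is the tail exponent of the prior and $\kappa$ is an explicit effective dimension. The class is defined by a monotonicity condition on the mixing density and includes the scaled harmonic, hyper-$g$, and Zellner–Siow priors. No relation between $A$ and $B$ is assumed. In particular, for $p\ge3$ the scaled harmonic prior is minimax if and only if $\kappa\ge p/2+1$. When the mixing distribution is unrestricted, a minimax mixture exists exactly when $\kappa>2$, and a proper one exactly when $\kappa>p/2+2$. The criterion extends to shrinkage toward a linear subspace.

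## 1. INTRODUCTION

Consider the pair of normal linear models

$$X\sim N_m(A\beta,I),\qquad Y\sim N_n(B\beta,I),\tag{1}$$

in which $X$ and $Y$ are independent given $\beta\in R^p$ and the known error variance has been scaled to one. The $m\times p$ design $A$ has rank $p$. The future design $B$ is any nonzero $n\times p$ matrix. An estimate $\hat p(y|x)$ of the density $p(y|\beta)$ is judged by its Kullback–Leibler (KL) risk

$$R_{KL}(\beta,\hat p)=\iint p(x|\beta)p(y|\beta)\log\frac{p(y|\beta)}{\hat p(y|x)}\,dy\,dx.\tag{2}$$

A prior $\pi$, proper or not, leads to the estimate

$$\hat p_\pi(y|x)=\frac{\int p(x|\beta)p(y|\beta)\,\pi(d\beta)}{\int p(x|\beta)\,\pi(d\beta)}.\tag{3}$$

The estimate $\hat p_U$ obtained from the uniform prior $\pi_U$ is minimax with constant risk (Liang, 2002; Liang and Barron, 2004). Hence $\hat p_\pi$ is minimax exactly when its risk nowhere exceeds that of $\hat p_U$. In that case we also call $\pi$ minimax.

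To describe what is known, put $\Sigma_A=(A'A)^{-1}$, $\Sigma_C=(A'A+B'B)^{-1}$, and $\Delta=\Sigma_A-\Sigma_C$. With $\phi(\cdot\,;\Sigma)$ the $N(0,\Sigma)$ density and $\nabla^2$ the Hessian, define for $0\le w\le1$

$$\Sigma_w=\Sigma_C+w\Delta,\qquad m_w(z)=\int\phi(z-\beta;\Sigma_w)\,\pi(d\beta),\qquad Lf=\operatorname{trace}(\Delta\nabla^2f).\tag{4}$$

Theorem 1 of George and Xu (2008) says that a prior with finite marginals is minimax under either of the conditions

$$Lm_w\le0\quad\text{on }R^p\text{ for all }w\in[0,1],\tag{5}$$

$$L\sqrt{m_w}\le0\quad\text{on }R^p\text{ for all }w\in[0,1].\tag{6}$$

That theorem does not say whether the conditions are needed, nor for which designs a given prior satisfies them. Its authors verified (5) for the scaled harmonic prior $\|A\beta\|^{-(p-2)}$ when $B$ is a multiple of $A$.

We answer both questions for a broad class of priors of the form

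$$\beta\,|\,g\sim N_p\big(0,(1+g)\Gamma-\Sigma_A\big),\qquad g\sim H.\tag{7}$$

Here $\Gamma\succeq\Sigma_A$ is a fixed matrix, and $H$ is a nonzero measure on $[0,\infty)$ with $\int(1+g)^{-p/2}H(dg)<\infty$, which is the condition for finite marginals. Priors of this form go back to Strawderman (1971) and Berger (1980). The choice $\Gamma=\Sigma_A$ gives the mixtures of $g$-priors that are standard in Bayesian regression (Liang, Paulo, Molina, Clyde, and Berger, 2008). These can be specified without knowing $B$. The designs will enter our results only through the *effective dimension*

$$\kappa=\frac{\operatorname{trace}(\Gamma^{-1}\Delta)}{\lambda_{\max}(\Gamma^{-1}\Delta)},\qquad 1\le\kappa\le\operatorname{rank}(B).\tag{8}$$

Suppose that $H$ has a density satisfying the monotonicity condition at the start of Section 2, with $m_1$ decaying at the polynomial rate $a$. We show that minimaxity, strict improvement on $\hat p_U$ at every $\beta$, and condition (6) are each equivalent to

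$$a\le2(\kappa-2).\tag{9}$$

Condition (5) is equivalent to $a\le\kappa-2$, and so covers exactly half of the minimax range. It holds precisely when the prior remains minimax after being mixed with $\pi_U$.

Most earlier work concerns the proportional case $B'B\propto A'A$. There Komaki (2001) treated the harmonic prior and Liang (2002) the Strawderman prior. George, Liang, and Xu (2006) gave sufficient conditions for scale mixtures, including some mixing densities outside our class. See also Tsukuma and Kubokawa (2017) and Coulson and Wells (2026). For general designs, the closest work besides George and Xu (2008) is Kobayashi and Komaki (2008). They proved minimaxity for priors with $L\pi\le0$, which implies (5), and they met this requirement by rescaling the harmonic prior with $\Delta$. For priors chosen without reference to $B$, they studied the risk averaged over rotation invariant random designs. Our results concern each fixed pair $(A,B)$.

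A bound of the form (9) is familiar from point estimation under weighted quadratic loss (Bock, 1975; Berger, 1976). That theory applies to the endpoint $w=1$ of (6), where the marginal of (7) is elliptically symmetric. For $w<1$, the covariance matrices being mixed are not proportional to one another unless $\Delta\propto\Gamma$, and the symmetry is lost. Our main task is to show that these intermediate marginals impose no further restriction.

In Section 2, we prove the equivalences and compute the thresholds for the usual priors. In Section 3, we allow an arbitrary $H$ and determine the designs for which minimax and proper minimax mixtures exist. In Section 4, we treat shrinkage toward one or several subspaces.

## 2. EXACT CONDITIONS FOR MINIMAX PREDICTIVE ESTIMATION

We first specify the mixing densities. For $a>0$, put $\gamma=(p-2-a)/2$. Let $\mathcal H_a$ consist of the functions $h$ that, for some $g_0\ge0$, vanish on $[0,g_0]$, are positive and continuously differentiable on $(g_0,\infty)$, and satisfy there

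$$\frac{g\,h'(g)}{h(g)}\ \text{ and }\ \frac{(1+g)h'(g)}{h(g)}\quad\text{are nonincreasing and tend to }\gamma\text{ as }g\to\infty.\tag{10}$$

Monotonicity conditions of this kind were used in point estimation by Faith (1978) and Fourdrinier, Strawderman, and Wells (1998). From them we also take the use of integration by parts in the mixing variable together with a covariance inequality.

If $h\in\mathcal H_a$, then $h(g)(1+g)^{-\gamma}$ is nondecreasing, so $h$ is bounded and $h'$ is integrable near $g_0$. Also $h(g)=g^{\gamma+o(1)}$ at infinity. Thus $H(dg)=h(g)\,dg$ is allowed in (7). Inserting the bound $h(g)\le C(1+g)^{\gamma+\epsilon/2}$ into $m_1(z)=\int\phi(z;(1+g)\Gamma)h(g)\,dg$ gives

$$m_1(z)\le C_\epsilon(1+\|z\|)^{-a+\epsilon}\qquad\text{for }0<\epsilon<a.\tag{11}$$

Throughout, we write $f_w=\log m_w$ and

$$\mathcal Nf=Lf+\tfrac12(\nabla f)'\Delta\nabla f,\qquad\text{so that}\qquad\mathcal Nf_w=\frac{2L\sqrt{m_w}}{\sqrt{m_w}}\le\frac{Lm_w}{m_w}.\tag{12}$$

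The first lemma is the risk representation of George and Xu (2008), with the growth bounds that we shall need. All priors considered below have bounded $m_1$.

**LEMMA 1.** *Suppose that $m_1$ is bounded. Then $|f_w(z)|\le C(1+\|z\|^2)$, and each $z$-derivative of $f_w$ is bounded by a polynomial in $\|z\|$, uniformly in $w$. Moreover, with $Z\sim N_p(\beta,\Sigma_w)$,*

$$R_{KL}(\beta,\hat p_\pi)-R_{KL}(\beta,\hat p_U)=\int_0^1E_{\beta,\Sigma_w}\,\mathcal Nf_w(Z)\,dw.\tag{13}$$

**Proof.** Comparison of the normal densities gives

$$m_w\le Km_1,\qquad K=(\det\Sigma_A/\det\Sigma_C)^{1/2}.\tag{14}$$

Because $\pi$ charges some ball, we also have $m_w(z)\ge\exp\{-C(1+\|z\|^2)\}$. This bounds $f_w$.

Boundedness of $m_1$ implies that all unit balls have uniformly bounded prior mass. Hence, with $Q=(z-\beta)'\Sigma_w^{-1}(z-\beta)$, the integral $\int e^{-Q/4}\pi(d\beta)$ is bounded in $(z,w)$. The posterior mean of $e^{Q/4}$ given $Z=z$ is therefore at most $\exp\{C(1+\|z\|^2)\}$. By Markov's inequality, the posterior mean of $Q^k$ is at most $C_k(1+\|z\|^2)^k$. Any derivative of $m_w$, divided by $m_w$, is the posterior mean of a polynomial in $z-\beta$. The derivative bounds follow.

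Let $k(w)=E_{\beta,\Sigma_w}f_w(Z)$. By Lemma 3 of George and Xu (2008), the left side of (13) equals $k(1)-k(0)$. Both $\phi(\cdot\,;\Sigma_w)$ and $m_w$ solve the heat equation $\partial_w=L/2$. Differentiating and integrating by parts, as the bounds permit, we obtain

$$k'(w)=E_{\beta,\Sigma_w}\Big[\tfrac12Lf_w+\tfrac12\frac{Lm_w}{m_w}\Big]=E_{\beta,\Sigma_w}\,\mathcal Nf_w.\qquad\blacksquare$$

A linear reparameterization affects neither the risks, nor $\kappa$, nor conditions (5) and (6). In the proofs we may therefore take

$$\Gamma=I,\qquad\Delta=\operatorname{diag}(\delta_1,\dots,\delta_p),\qquad1>\delta_1\ge\dots\ge\delta_p\ge0,\qquad\delta_1>0.$$

Then $\kappa=\sum_i\delta_i/\delta_1$, and the marginals of (7) are

$$m_w(z)=\int\prod_{i=1}^p\phi(z_i;g+\sigma_i)\,H(dg),\qquad\sigma_i=1-(1-w)\delta_i.\tag{15}$$

Note that $0<\sigma_1\le\sigma_i\le1$.

We deal with sufficiency first. Fix $h\in\mathcal H_a$ and $w<1$, and set

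$$\lambda=(1-w)\delta_1,\qquad\rho_i=\frac{\delta_i}{\delta_1},\qquad\eta_i=1-\rho_i,\qquad t_i=\frac{z_i^2}{\lambda},\qquad u=\frac{g+\sigma_1}{\lambda}.$$

Thus $\eta_1=0$, $0\le\eta_i\le1$, and $\sum_i\eta_i=p-\kappa$. Also $g+\sigma_i=\lambda(u+\eta_i)$ and $1+g=\lambda(u+1)$. Put $U_i=1/(u+\eta_i)$. The posterior density of $u$ is

$$q_t(u)\propto h(\lambda u-\sigma_1)\prod_{i=1}^pU_i^{1/2}e^{-t_iU_i/2},\qquad u>u_0=\frac{g_0+\sigma_1}{\lambda}>0.\tag{16}$$

Through the end of Lemma 3, expectations refer to (16). Let

$$b(\eta)=E\frac1{u+\eta},\qquad b_i=b(\eta_i),\qquad S=\sum_i\eta_ib_i,\qquad\ell(u)=\lambda\frac{h'(g)}{h(g)},\qquad\bar\ell=E\ell.$$

The function $(u+1)\ell$ is the second function in (10), and $u\ell$ is a convex combination of the two. So $u\ell$ and $(u+1)\ell$ are nonincreasing and at least $\gamma$. In particular, $\bar\ell\ge\gamma b_1$. Differentiation of (15) gives

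$$\frac{Lm_w}{m_w}=-\frac{\delta_1}\lambda\sum_i\rho_i(b_i-t_iEU_i^2),\qquad\mathcal Nf_w=-\frac{\delta_1}{2\lambda}J(t),\tag{17}$$

where

$$J(t)=\sum_i\rho_i\big(2b_i-2t_iEU_i^2+t_ib_i^2\big).$$

**LEMMA 2.** *If $h\in\mathcal H_a$ and $h(g_0+)=0$, then*

$$\sum_it_iEU_i^2+2\bar\ell=\sum_ib_i,\tag{18}$$

$$\sum_it_i(b_i-\eta_iEU_i^2)+2E[u\ell]=p-2-S.\tag{19}$$

*Consequently,*

$$J=4\bar\ell-2S+\sum_it_i(2\eta_iEU_i^2+\rho_ib_i^2),\tag{20}$$

$$J=\sum_it_i(2b_i+\rho_ib_i^2)+4E[(u+1)\ell]-2(p-2).\tag{21}$$

**Proof.** The density $q_t$ vanishes at $u_0$, and $uq_t(u)=u^{-a/2+o(1)}$ at infinity. Therefore $\int q_t'=0$ and $\int(uq_t)'=0$. Since

$$\frac{q_t'}{q_t}=\ell-\frac12\sum_iU_i+\frac12\sum_it_iU_i^2\qquad\text{and}\qquad uU_i=1-\eta_iU_i,$$

these two equations are (18) and (19). To obtain (20), write $\rho_i=1-\eta_i$ in the first two terms of $J$ and apply (18). Substituting (19) into (20) gives (21). ■

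The next lemma is the central step. At the boundary of (9), we must prove $J\ge0$ with no slack in the hypothesis. We do so by examining a hypothetical negative minimum of $J$. The first-order condition there bounds the posterior variances of the $U_i$, and this bound turns out to be incompatible with (18) and (19). By *Chebyshev's inequality* we mean that two nonincreasing functions of $u$ have nonnegative covariance.

**LEMMA 3.** *Let $h\in\mathcal H_a$. If $a\le\kappa-2$, then (5) holds. If $a\le2(\kappa-2)$, then (6) holds.*

**Proof.** By continuity, it is enough to consider $w<1$. We may also assume $h(g_0+)=0$. Indeed, multiplying $h$ by $\{(g-g_0)/(1+g)\}^\epsilon$ adds $\epsilon(1+g_0)/\{(g-g_0)(1+g)\}$ to $h'/h$, which preserves (10). As $\epsilon\downarrow0$, the resulting marginals and their first two derivatives converge pointwise to those of $h$ by dominated convergence.

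For the first assertion, (18) gives

$$\sum_i\rho_i(b_i-t_iEU_i^2)\ge2\bar\ell-S\ge(2\gamma-p+\kappa)b_1=(\kappa-2-a)b_1\ge0,$$

and (5) follows from (17).

Now assume $a\le2(\kappa-2)$. Then $p\ge\kappa>2$, so that

$$p\ge3,\qquad\sum_i\eta_i\le\frac{p-2}2+\gamma.\tag{22}$$

Suppose, for a contradiction, that $J$ is negative somewhere on $[0,\infty)^p$.

*Step 1: The minimum is attained.* Put $W=\sum_it_ib_i^2$. Since $EU_i^2\ge b_i^2$, equation (20) implies

$$J\ge W+4\bar\ell-2S.\tag{23}$$

In particular, $J\ge(4\gamma-2p)b_1$. With $|t|=\sum_it_i$, we have $|t|/(u+1)\le\sum_it_iU_i\le|t|/u$. For fixed $v$, comparing the posterior masses of $\{u\le v\}$ and $\{u\ge2v+2\}$ shows that the former is at most $C_ve^{-|t|/(4v+4)}$. Since $U_1\le1/u_0$, it follows that $b_1\to0$ as $|t|\to\infty$. Hence $\liminf_{|t|\to\infty}J\ge0$.

The $U_i$ are bounded and $(u+1)\ell$ is integrable, so $J$ is continuously differentiable on the closed orthant. It therefore attains a negative minimum. All quantities below are evaluated at a minimizer. There $\partial J/\partial t_1\ge0$, whether or not $t_1=0$.

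*Step 2: The first-order condition.* By (16), $\partial E\chi/\partial t_1=-\frac12\operatorname{Cov}(\chi,U_1)$ for any integrable $\chi(u)$. Write $C_i=\operatorname{Cov}(U_i,U_1)\ge0$. From (21),

$$0\le\frac{\partial J}{\partial t_1}=2b_1+b_1^2-\sum_it_i(1+\rho_ib_i)C_i-2\operatorname{Cov}\big((u+1)\ell,U_1\big).$$

The last covariance is nonnegative by Chebyshev's inequality. Furthermore,

$$b_1-b_i=\eta_iE[U_iU_1]\ge\eta_ib_ib_1,\tag{24}$$

which rearranges to $1+\rho_ib_i\ge(1+b_1)b_i/b_1$. With $M=1/b_1$, we conclude that

$$\sum_it_iMb_iC_i\le\frac{b_1(2+b_1)}{1+b_1}=b_1+\frac1{1+M}.\tag{25}$$

*Step 3: Two lower bounds for $J$.* Define

$$d_i=Mb_iE[U_iU_1]-EU_i^2=Mb_iC_i-\operatorname{Var}U_i,\qquad P=\sum_it_id_i.$$

Apply Chebyshev's inequality under the density $U_iq_t/b_i$ to the nonincreasing functions $U_i$ and $U_1/U_i=1+\eta_i/u$. This gives $b_iE[U_iU_1]\ge b_1EU_i^2$. Thus $d_i\ge0$ and $P\ge0$.

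By (18) and (25),

$$W=\sum_ib_i-2\bar\ell-\sum_it_i\operatorname{Var}U_i\ \ge\ P+\sum_{i\ge2}b_i-2\bar\ell-\frac1{1+M}.$$

Substitution into (23) yields

$$J\ge P+T_1-\frac1{1+M},\qquad T_1=2\bar\ell+\sum_{i\ge2}(1-2\eta_i)b_i.\tag{26}$$

The equality in (24) shows that $b_i-\eta_iEU_i^2=Mb_i^2+\eta_id_i$. As $\eta_i\le1$, equation (19) gives $MW+P\ge p-2-S-2E[u\ell]$. Together with (23), this yields

$$MJ+P\ge T_2,\qquad T_2=p-2+4M\bar\ell-2E[u\ell]-(1+2M)S.\tag{27}$$

*Step 4: Averaging over the eigenvalues.* We claim that there are $\tau\ge1/2$ and $b_*>0$ such that

$$T_1\ge b_*,\qquad T_2\ge\tau\{2-(1+2M)b_*\}.\tag{28}$$

On $\eta\ge0$, the function $(1-2\eta)b(\eta)=E[(1+2u)/(u+\eta)]-2$ is convex and decreasing, while $\eta b(\eta)$ is concave and increasing. Let $\mu$ be a measure on $[0,1]$ with finite total mass $N>0$ and $\int\eta\,d\mu\le\tau$. With $b_*=b(\tau/N)$, Jensen's inequality gives

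$$\int(1-2\eta)b(\eta)\,d\mu\ge(N-2\tau)b_*,\qquad\int\eta b(\eta)\,d\mu\le\tau b_*.\tag{29}$$

Suppose first that $\bar\ell\ge0$. Put $c=M\bar\ell\ge0$ and $\tau=(p-2)/2+c$. Chebyshev's inequality for $u\ell$ and $U_1$ gives $\gamma\le E[u\ell]\le c$. Let $\mu$ place a unit mass at each of $\eta_2,\dots,\eta_p$. Then $\int\eta\,d\mu\le\tau$ by (22), and $N-2\tau=1-2c$. From (29) and $b_1\ge b_*$,

$$T_1\ge2cb_1+(1-2c)b_*\ge b_*,\qquad T_2\ge p-2+2c-(1+2M)\tau b_*.$$

This is (28).

Suppose next that $\bar\ell<0$. Put $k=-2\bar\ell/b(1)>0$ and $\tau=(p-2+k)/2$, where $b(1)=E[1/(u+1)]$. Chebyshev's inequality for $(u+1)\ell$ and $1/(u+1)$ gives

$$\gamma\le E[(u+1)\ell]\le-k/2.$$

Let $\mu$ be the preceding measure with an additional mass $k$ at $\eta=1$. By (22), $\int\eta\,d\mu\le(p-2)/2+\gamma+k\le\tau$. Now $N-2\tau=1$, so

$$T_1=\int(1-2\eta)b(\eta)\,d\mu\ge b_*.$$

Also $-2E[u\ell]\ge2\bar\ell+k$, whence

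$$T_2\ge p-2+k-(1+2M)\{S+kb(1)\}\ge2\tau-(1+2M)\tau b_*.$$

In both cases $\tau\ge1/2$ because $p\ge3$. The claim is proved.

*Step 5: The contradiction.* Let $D=(1+M)^{-1}-b_*$. Since $J<0$, (26) and (28) give $0\le P<D$. On the other hand, (27) and (28) give

$$P>T_2\ge2\tau\{1-(1+M)b_*\}=2\tau(1+M)D\ge D.$$

This is impossible. Hence $J\ge0$ everywhere, and (6) follows from (12) and (17). ■

We turn to necessity, for which (10) is not needed. Passing from a risk inequality to an ordinary differential inequality whose solutions can blow up is a device of Stein (1956); see also Strawderman (1972). Those arguments rely on spherical symmetry, which our problem lacks. We replace it by a comparison of curvatures along the leading eigenvector of $\Delta$. Let $\mathbf e_i$ denote the $i$th coordinate vector, and let $\zeta_w\sim N_p(0,\operatorname{diag}(\sigma_1,\dots,\sigma_p))$.

**LEMMA 4.** *Let $\pi$ be the sum of a prior (7) and $c\pi_U$, where $c\ge0$. Define*

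$$\Psi(\beta)=\int_0^1Ef_w(\beta+\zeta_w)\,dw,\qquad\psi(r)=\Psi(r\mathbf e_1).$$

*If $\pi$ is minimax, then for all $r>0$,*

$$\psi'(r)<0,\qquad\psi''(r)+\frac{\kappa-1}r\psi'(r)+\frac12\psi'(r)^2\le0.\tag{30}$$

**Proof.** The covariance of $\zeta_w$ is $\Sigma_w+(\Gamma-\Sigma_A)$. Average (13) over a $N_p(0,\Gamma-\Sigma_A)$ shift of $\beta$. Then differentiate $\Psi$ under the integrals, as Lemma 1 allows, and apply Jensen's inequality to the quadratic term of $\mathcal N$. We get

$$\mathcal N\Psi(\beta)\le\int_0^1E\,\mathcal Nf_w(\beta+\zeta_w)\,dw\le0.$$

Evaluating at $r\mathbf e_1$ and dividing by $\delta_1$, we see that it suffices to prove

$$\psi'(r)<0,\qquad\frac{\partial^2\Psi}{\partial\beta_i^2}(r\mathbf e_1)\ge\frac{\psi'(r)}r\quad(i\ge2).\tag{31}$$

Fix $w$, and write $f_w(z)=F(z_1^2,\dots,z_p^2)$. Let $V$ be the vector of squared coordinates of $\beta+\zeta_w$, and put $\theta_i=\beta_i^2$ and $\Phi(\theta)=EF(V)$. The $V_i$ are independent, with $V_i\sim\sigma_i\chi^2_{1+2N_i}$ and $N_i$ Poisson of mean $\theta_i/(2\sigma_i)$. Because $F$ grows at most linearly, the Poisson series may be differentiated term by term. With $T\sim\chi^2_2$ independent of $V$, this gives

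$$\frac{\partial\Phi}{\partial\theta_i}=\frac1{2\sigma_i}E\big[F(V+\sigma_iT\mathbf e_i)-F(V)\big].$$

Let $\Pi_V$ be the posterior law of $g$ in (15) at an observation with squared coordinates $V$. We count the uniform component, if present, as an atom at $g=\infty$. Then

$$\frac{\partial\Phi}{\partial\theta_i}=\frac12E\log\left\{\int\Big(e^{-T/\{2(g+\sigma_i)\}}\Big)^{\sigma_i}\,\Pi_V(dg)\right\}^{1/\sigma_i}.$$

The argument of the logarithm is the power mean of order $\sigma_i$ of $e^{-T/\{2(g+\sigma_i)\}}$. It is almost surely less than one, since $\Pi_V$ charges $[0,\infty)$. It is nondecreasing in $\sigma_i$, since both the variable and the order of the mean are nondecreasing in $\sigma_i$. As $\sigma_1\le\sigma_i$, we obtain

$$\frac{\partial\Phi}{\partial\theta_1}\le\frac{\partial\Phi}{\partial\theta_i}<0.$$

At $\beta=r\mathbf e_1$, the first derivative of $Ef_w(\beta+\zeta_w)$ in $\beta_1$ is $2r\,\partial\Phi/\partial\theta_1$. Its second derivative in $\beta_i$, $i\ge2$, is $2\,\partial\Phi/\partial\theta_i$. Integration over $w$ proves (31). ■

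**LEMMA 5.** *Suppose that a twice continuously differentiable function $\psi$ satisfies (30) on $(0,\infty)$. Then $\kappa>2$, and there is a $c_1>0$ such that for $r\ge1$,*

$$\psi(r)\ge\psi(1)-2(\kappa-2)\log r,\qquad\psi(r)-\psi(2r)\ge c_1r^{2-\kappa}.\tag{32}$$

**Proof.** The positive function $\xi(r)=-r\psi'(r)$ satisfies

$$r\xi'\ge\tfrac12\xi\{\xi-2(\kappa-2)\}.$$

Suppose that $\xi(r_0)>2(\kappa-2)$ for some $r_0$. Then $\xi$ increases on $[r_0,\infty)$, and there $r\xi'\ge\epsilon\xi^2$ for some $\epsilon>0$. Thus $(1/\xi)'\le-\epsilon/r$, which eventually makes $1/\xi$ negative. This contradiction shows that $0<\xi\le2(\kappa-2)$. Hence $\kappa>2$, and integration gives the first inequality.

By (30), $r^{\kappa-1}\psi'(r)$ is nonincreasing. So $-\psi'(r)\ge|\psi'(1)|r^{1-\kappa}$ for $r\ge1$, and integration over $[r,2r]$ gives the second inequality. ■

**LEMMA 6.** *If a prior (7) is minimax, then $\kappa>2$ and, for some $c_2>0$,*

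$$m_1(z)\ge c_2(1+\|z\|)^{-2(\kappa-2)}\qquad\text{for all }z.\tag{33}$$

**Proof.** Lemmas 4 and 5 apply, so $\kappa>2$. By (15), $f_1$ is a decreasing function of $\|z\|$. Since the first coordinate of $\zeta_w$ has variance at most one, $\|r\mathbf e_1+\zeta_w\|\ge r/2$ with probability at least $1-4/r^2$. Using (14), we find for $r\ge3$ that

$$\psi(r)\le\log K+f_1(0)-(1-4/r^2)\{f_1(0)-f_1(r\mathbf e_1/2)\}.$$

The first inequality in (32) and the boundedness of $r^{-2}\log r$ now give

$$f_1(0)-f_1(r\mathbf e_1/2)\le C+2(\kappa-2)\log r.$$

As $m_1$ is positive and continuous, (33) follows. ■

We can now give both parts of Theorem 1 of George and Xu (2008) an exact form on the classes $\mathcal H_a$.

**THEOREM 1.** *Let $A$ have rank $p$, let $B\ne0$, and let $\pi$ be the prior (7) with mixing density $h\in\mathcal H_a$. Define $\kappa$ by (8).*

*(i) The following statements are equivalent:*

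- *(a) $a\le\kappa-2$;*
- *(b) $Lm_w\le0$ on $R^p$ for all $w\in[0,1]$;*
- *(c) $\pi+c\pi_U$ is minimax for every $c>0$;*
- *(d) $\pi+c\pi_U$ is minimax for some $c>0$.*

*(ii) The following statements are equivalent:*

- *(a) $a\le2(\kappa-2)$;*
- *(b) $L\sqrt{m_w}\le0$ on $R^p$ for all $w\in[0,1]$;*
- *(c) $R_{KL}(\beta,\hat p_\pi)<R_{KL}(\beta,\hat p_U)$ for every $\beta$;*
- *(d) $\hat p_\pi$ is minimax;*
- *(e) $L\sqrt{m_1}\le0$ on $R^p$.*

**Proof.** (i) Lemma 3 shows that (a) implies (b). The marginals of $\pi+c\pi_U$ are $m_w+c$, so (b) implies (c) by (12) and (13). Clearly (c) implies (d).

Assume (d), and form $\psi$ from the marginals $m_w+c$ as in Lemma 4. We have $0\le\log(m_w+c)-\log c\le Km_1/c$. By (32) and (11), for $r\ge1$ and $0<\epsilon<a$,

$$c_1r^{2-\kappa}\le\psi(r)-\log c\le\frac Kc\int_0^1Em_1(r\mathbf e_1+\zeta_w)\,dw\le C_\epsilon'r^{-a+\epsilon}.$$

The last step uses $1+r\le(1+\|r\mathbf e_1+\zeta_w\|)(1+\|\zeta_w\|)$. Letting $r\to\infty$ and then $\epsilon\downarrow0$ gives (a).

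(ii) Again Lemma 3 shows that (a) implies (b). By (15), $\mathcal Nf_w(0)=Lm_w(0)/m_w(0)<0$. Under (b), each $\mathcal Nf_w$ is therefore nonpositive everywhere and negative near the origin, and (13) gives (c). Statement (c) implies (d) because $\hat p_U$ is minimax. Under (d), comparison of (33) with (11) gives (a).

Finally, (b) implies (e). Assume (e). Since $f_1$ is radial with negative radial derivative, the function $\psi(r)=f_1(r\mathbf e_1)$ satisfies (30). The first inequality in (32), together with (11), again gives (a). ■

For mixtures of $g$-priors, $\Gamma=\Sigma_A$. If $\nu_1\ge\dots\ge\nu_p\ge0$ are the eigenvalues of $(A'A)^{-1}B'B$, then $\delta_i=\nu_i/(1+\nu_i)$ and

$$\kappa=\frac{1+\nu_1}{\nu_1}\sum_{i=1}^p\frac{\nu_i}{1+\nu_i}.\tag{34}$$

Because such a prior does not involve $B$, Theorem 1 also yields sharp guarantees for future designs that are only partly known.

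**COROLLARY 1.** *Let $\Gamma=\Sigma_A$ and $h\in\mathcal H_a$, where $a<2(p-2)$.*

*(i) For $c>0$, $\hat p_\pi$ is minimax for every $B$ with $B'B\succeq cA'A$ if and only if $c\ge(a+2)/(2p-4-a)$.*

*(ii) For $k\ge1$, $\hat p_\pi$ is minimax for every $B\ne0$ with $\nu_1\le k\nu_p$ if and only if $k\le2(p-1)/(a+2)$.*

**Proof.** In (i), equation (34) gives $\kappa\ge1+(p-1)c/(1+c)$. This bound is approached when $\nu_2=\dots=\nu_p=c$ and $\nu_1\to\infty$. In (ii), $\delta_i/\delta_1\ge\nu_i/\nu_1$ gives $\kappa\ge1+(p-1)/k$. This bound is approached when $\nu_2=\dots=\nu_p=\nu_1/k$ and $\nu_1\to0$. By Theorem 1(ii), minimaxity holds throughout either set exactly when the corresponding infimum is at least $a/2+2$. ■

**Example (Scaled harmonic prior and other mixtures of g-priors)**

Let $\Gamma=\Sigma_A$ and $p\ge3$, so that $m\ge3$. The table lists some standard mixing densities. The hyper-$g$ priors are those of Liang et al. (2008), the next prior is due to Zellner and Siow (1980), and the last is of the form recommended by Bayarri, Berger, Forte, and García-Donato (2012).

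| Prior | $h(g)$ | $a$ | Minimax if and only if |
|---|---|---|---|
| Scaled harmonic | $1$ | $p-2$ | $\kappa\ge p/2+1$ |
| $\lVert A\beta\rVert^{-a}$, $0<a\le p-2$ | $g^{(p-2-a)/2}$ | $a$ | $\kappa\ge a/2+2$ |
| Hyper-$g$, $\alpha>2$ | $(1+g)^{-\alpha/2}$ | $p-2+\alpha$ | $\kappa\ge(p+\alpha)/2+1$ |
| Hyper-$g$ scaled by sample size, $\alpha>2$ | $(1+g/m)^{-\alpha/2}$ | $p-2+\alpha$ | $\kappa\ge(p+\alpha)/2+1$ |
| Zellner–Siow | $g^{-3/2}e^{-m/(2g)}$ | $p+1$ | $\kappa\ge(p+5)/2$ |
| Robust | $(1+g)^{-3/2}1\{g>g_0\}$ | $p+1$ | $\kappa\ge(p+5)/2$ |

In each row, (10) is checked by differentiation. For the Zellner–Siow prior, for instance,

$$\frac{gh'}h=-\frac32+\frac m{2g},\qquad\frac{(1+g)h'}h=-\frac32+\frac{m-3}{2g}+\frac m{2g^2}.$$

By Theorem 1(i), the scaled harmonic prior satisfies (5) only when $\kappa=p$, that is, when $B'B\propto A'A$. Arguments based on (5) thus cannot establish its minimaxity for any nonproportional design. By Corollary 1, it nevertheless dominates $\hat p_U$ whenever $B'B\succeq\{p/(p-2)\}A'A$, however unequal the $\nu_i$ are. It can also dominate when $B$ is rank deficient, as it does for $p=4$ and $(\nu_1,\dots,\nu_4)=(1,1,1,0)$. The priors in the last four rows are proper, and they do not satisfy (5) for any design.

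## 3. PREDICTIVE ESTIMATION UNDER ARBITRARY MIXING DISTRIBUTIONS

Condition (10) excludes some mixing distributions, such as discrete ones and those whose density is unbounded at zero. We do not decide minimaxity for each of these individually. The next result shows, however, that they provide neither a minimax prior for any additional design nor a faster rate of tail decay.

**THEOREM 2.** *Fix $A$ of rank $p$, $B\ne0$, and $\Gamma\succeq\Sigma_A$. Let $H$ range over all measures allowed in (7).*

*(i) Some prior (7) is minimax if and only if $\kappa>2$. In that case every minimax prior (7) satisfies (33), and some prior (7) that dominates $\hat p_U$ has $m_1(z)$ of exact order $\|z\|^{-2(\kappa-2)}$ at infinity.*

*(ii) Some proper prior (7) is minimax if and only if $\kappa>p/2+2$.*

**Proof.** The necessity statements in (i) are Lemma 6. If the prior is proper, then $m_1$ is integrable, and (33) forces $2(\kappa-2)>p$. This proves necessity in (ii).

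Conversely, suppose $\kappa>2$, and set $a=2(\kappa-2)$ and $\gamma=(p-2-a)/2$. Take $h(g)=g^\gamma$ if $\gamma\ge0$ and $h(g)=(1+g)^\gamma$ if $\gamma<0$. Then $h\in\mathcal H_a$, and $\hat p_\pi$ dominates $\hat p_U$ by Theorem 1(ii). Since $h(g)\le(1+g)^\gamma$, the bound (11) holds with $\epsilon=0$ and matches (33). If $\kappa>p/2+2$, then $\gamma<-1$, so $h$ is integrable. ■

**Example (continued)**

Suppose that one direction dominates the future design, in the sense that $\delta_1\ge\delta_2+\dots+\delta_p$ for $\delta_i=\nu_i/(1+\nu_i)$. Then no mixture of $g$-priors is minimax, even if $p$ is large and $B$ has rank $p$. For $B$ of rank $p$, this obstacle disappears once the prior may depend on $B$. Taking $\Gamma$ to be a large multiple of $\Delta$, which is the scaling of Kobayashi and Komaki (2008), gives $\kappa=p$. The thresholds of Theorem 2 then become the familiar $p\ge3$ and $p\ge5$.

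## 4. PREDICTIVE SHRINKAGE TOWARD ONE OR SEVERAL SUBSPACES

Often one wishes to shrink toward a linear subspace $G\subset R^p$, for example the subspace on which certain coefficients vanish. Let $q=p-\dim G\ge1$, and let $R_G$ be a $q\times p$ matrix with null space $G$. Following George and Xu (2008), we use a prior that is flat along $G$:

$$\pi_G(\beta)=\pi^*(R_G\beta),\qquad\pi^*(v)=\int\phi\big(v;(1+g)\Gamma_G-R_G\Sigma_AR_G'\big)h(g)\,dg.\tag{35}$$

Here $\Gamma_G\succeq R_G\Sigma_AR_G'$, and $h$ belongs to the class $\mathcal H_{a_G}$ defined with $q$ in place of $p$. Put $\Delta_G=R_G\Delta R_G'$. When $\Delta_G\ne0$, define

$$\kappa_G=\frac{\operatorname{trace}(\Gamma_G^{-1}\Delta_G)}{\lambda_{\max}(\Gamma_G^{-1}\Delta_G)}.$$

**THEOREM 3.** *Suppose that $\Delta_G\ne0$. All the equivalences of Theorem 1 hold for the prior (35), with $a_G$ and $\kappa_G$ in place of $a$ and $\kappa$. In particular, $\hat p_{\pi_G}$ is minimax if and only if $a_G\le2(\kappa_G-2)$.*

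**Proof.** The marginals of $\pi_G$ are $m_w(z)=m_w^*(R_Gz)$, where $m_w^*$ is the marginal of $\pi^*$ at covariance $R_G\Sigma_wR_G'$. On functions of $R_Gz$, the operators $L$ and $\mathcal N$ act as their $q$-dimensional counterparts formed from $\Delta_G$.

By (13), the risk difference at $\beta$ therefore equals the risk difference at $R_G\beta$ in the $q$-dimensional problem with covariance matrices $R_G\Sigma_AR_G'$ and $R_G\Sigma_CR_G'$. The same is true after a constant is added to the prior. These two matrices are positive definite, ordered, and unequal, so they arise from a pair of designs as in (1). Theorem 1 applies to that pair. ■

When the appropriate subspace is uncertain, priors for several subspaces can be mixed. Combining Theorem 3 with the linearity argument of George and Xu (2008, Thm. 3) gives an explicit condition for general designs.

**COROLLARY 2.** *Let $\Omega$ be a finite nonempty set of subspaces. For each $G\in\Omega$, let $\pi_G$ be as in (35) with $\Delta_G\ne0$. The prior $c_0\pi_U+\sum_{G\in\Omega}c_G\pi_G$ is minimax for every choice of nonnegative weights, not all zero, if and only if $a_G\le\kappa_G-2$ for every $G\in\Omega$.*

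**Proof.** If the inequalities hold, every component satisfies (5), and hence so does the mixture. Minimaxity follows from (12) and (13). For the converse, give positive weight only to $\pi_U$ and one $\pi_G$, and apply Theorem 3. ■

Corollary 2 concerns all weights at once, and a particular mixture can be minimax without (5). Bhagwat, Strawderman, and George (2026) construct such mixtures for point estimation.

**Example (continued)**

Let $q\ge3$, $\Gamma_G=R_G\Sigma_AR_G'$, $h\equiv1$, and $\Delta_G\ne0$. Then (35) is the scaled harmonic prior

$$\pi_G(\beta)\propto\Big(\min_{v\in G}\|A(\beta-v)\|\Big)^{-(q-2)}.$$

Used alone, it dominates $\hat p_U$ exactly when $\kappa_G\ge q/2+1$. Mixed with any positive multiple of $\pi_U$, it is minimax exactly when $\kappa_G=q$, that is, when $R_G\Sigma_CR_G'$ is proportional to $R_G\Sigma_AR_G'$. Thus the proportionality assumed in the examples of George and Xu (2008) can be greatly relaxed for a single target, but is required in this form once the uniform prior is added as a second component.
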